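\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\title{Holographic functions and neural networks: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cube}{\{0,1\}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

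\begin{abstract}
Szegedy proved that three notions of bounded complexity for a function $f:\cube^n\to[0,1]$ are equivalent: recoverability from a bounded random sample of coordinates, approximability by a bounded polynomial in boundedly many linear forms, and approximability by a bounded neural network. We give a short, self-contained proof. A perceptron argument replaces the hypergraph regularity lemma and lowers the corresponding bound from doubly to singly exponential in the sample size. The other two implications each come from one explicit construction.
\end{abstract}

\maketitle

\section{Introduction}

Following Szegedy \cite{Szegedy}, we call a map
\[
        f:\cube^n\longrightarrow[0,1]
\]
a fuzzy Boolean function. Informally, $f$ is \emph{holographic} if a few randomly chosen bits of $x$, together with their positions, suffice to estimate $f(x)$. The main theorem of \cite{Szegedy} characterizes these functions by polynomials and by neural networks. Its hardest step extracts a polynomial from the sampling procedure, and does so by partitioning the coordinates with a weak hypergraph regularity lemma. Earlier, Blais and Yoshida \cite[Lemma~3]{BY} used such a partition to show that the acceptance probability of a test with uniform samples is nearly determined by boundedly many densities of its input.

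Our starting point is that no partition is needed. The probability that a sample fails to distinguish $x$ from a fixed string $y$ is already a product of affine forms in $x$. It is also an inner product of two unit vectors. The convergence argument for the perceptron therefore approximates every holographic function by a short signed sum of these products.

We recall the definitions from \cite{Szegedy}. Throughout, $n,k,K$ are positive integers, $\eps>0$ and $[n]=\{1,\ldots,n\}$. For $s\in[n]^k$ we put $x_s=(x_{s_1},\ldots,x_{s_k})$. The \emph{$\ell^1$-norm} of a polynomial, and in particular of a linear or affine form, is the $\ell^1$-norm of its vector of coefficients. This norm is submultiplicative.

\begin{definition}[Holographic functions]
We call $f$ \emph{$(k,\eps)$-holographic} if there are a random tuple $S\in[n]^k$, whose entries are independent with laws $\mu_1,\ldots,\mu_k$, and test functions $f_s:\cube^k\to[0,1]$, $s\in[n]^k$, such that
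\[
        \Pp\bigl(\abs{f(x)-f_S(x_S)}\leq\eps\bigr)\geq1-\eps
        \qquad\text{for all }x\in\cube^n.
\]
\end{definition}

\begin{definition}[Polynomial property]\label{def:poly}
We say that $f$ has the \emph{$(K,\eps)$-polynomial property} if
\[
        \abs{f(x)-p(L_1(x),\ldots,L_m(x))}\leq\eps
        \qquad\text{for all }x\in\cube^n,
\]
where $1\leq m\leq K$, the $L_i$ are linear forms of $\ell^1$-norm at most $K$, and $p$ is a real polynomial whose degree and $\ell^1$-norm are at most $K$.
\end{definition}

\begin{definition}[Bounded neural-network property]
A \emph{network} is a finite directed acyclic graph with $n$ input vertices, whose values are $x_1,\ldots,x_n$. The other vertices are \emph{neurons}, and one of them is the output. A neuron $v$ obtains its value by applying an activation $\sigma_v:\R\to[0,1]$ to an affine form in the values of its predecessors. The network has \emph{complexity at most $K$} if there are at most $K$ neurons, all their affine forms have $\ell^1$-norm at most $K$, and all activations are $K$-Lipschitz. We say that $f$ has the \emph{$(K,\eps)$-bounded neural-network property} if the output $F$ of such a network satisfies $\abs{f(x)-F(x)}\leq\eps$ on $\cube^n$.
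\end{definition}

\begin{definition}[Qualitative equivalence]
A property $P$ \emph{qualitatively implies} a property $Q$ if for each $\eps>0$ there is $\delta>0$ such that for each $K$ there is $K'$ for which $P(K,\delta)$ implies $Q(K',\eps)$ in all dimensions $n$. Two properties are \emph{qualitatively equivalent} if this holds in both directions.
\end{definition}

We prove Theorem~1.8 of \cite{Szegedy} with the same error terms and with explicit constants.

\begin{theorem}[Main theorem]\label{thm:main}
The three properties above are qualitatively equivalent. In detail:
\begin{enumerate}[label=\textup{(\alph*)}]
\item if $\eps\in(0,1)$ and $f$ is $(k,\eps)$-holographic, then $f$ has the $(K_1,3\eps)$-polynomial property, where $K_1=\lceil4^k\eps^{-2}\rceil$;
\item if $f$ has the $(K,\eps)$-polynomial property, then $f$ has the $(K_2,\eps)$-bounded neural-network property, where $K_2=K(7K)^K$;
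\item if $\eps\in(0,1)$ and $f$ has the $(K,\eps)$-bounded neural-network property, then $f$ is $(K_3,3\eps)$-holographic, where $K_3=\lceil K^5(2K^2)^{2K}\eps^{-3}\rceil$.
\end{enumerate}
\end{theorem}

Parts (a), (b) and (c) follow from Propositions~\ref{prop:a}, \ref{prop:b} and~\ref{prop:c}. They give the equivalence, because qualitative implication is transitive and each property weakens as $\eps$ grows. The only outside result used is Chebyshev's inequality.

\begin{remark}[Comparison and credit]
From \cite{Szegedy} we keep the order of the implications, the averaging of the test in (a), the rescaling and final clipping in (b), and the use of weighted sampling and Lipschitz estimates in (c). The changes are as follows.

In (a) there are no box norms, partitions or conditional expectations, and $K_1$ replaces the bound $4^k2^{k^2\lceil8^k\eps^{-2}\rceil}$ of \cite{Szegedy}. As in \cite{BY}, we view the whole test as one function of positions and bits. The iteration we apply to it is classical. It is the perceptron argument \cite{Novikoff}, in the kernel form of Aizerman, Braverman and Rozonoer \cite{ABR}. The same decrease of a squared norm underlies the cut decomposition of Frieze and Kannan \cite{FK} and its abstract versions \cite{LS,TTV}. Our observation is that, when the iteration is run on the input strings themselves, its output is already the required polynomial.

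In (b), taking logarithms replaces the iterated multiplication modules of \cite{Szegedy}. This is the product unit of Durbin and Rumelhart \cite{DR}, and it gives a network with three layers whatever the degree.

In (c), the proof in \cite{Szegedy} builds an estimator for each neuron recursively, with fresh samples for each predecessor. We draw one sample, form from it the standard unbiased estimate of the input \cite{HH}, and run the given network on that estimate.
\end{remark}

\section{An elementary example}

Our polynomials will be linear combinations of the following functions.

\begin{example}[Agreement with a fixed string]\label{ex:agree}
Let $S\in[n]^k$ have independent entries with laws $\mu_1,\ldots,\mu_k$. For $x,y\in\cube^n$ put
\[
        A_y(x)=\Pp(x_S=y_S).
\]
The indicator of $x_i=y_i$ equals $(1-y_i)+(2y_i-1)x_i$, so independence gives
\[
        A_y(x)=\prod_{j=1}^k\Bigl(\sum_{i=1}^n\mu_j(i)(1-y_i)+\sum_{i=1}^n\mu_j(i)(2y_i-1)x_i\Bigr).
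\]
For fixed $y$, each factor is a constant in $[0,1]$ plus a linear form of $\ell^1$-norm $1$. Thus $A_y$ is a polynomial of degree $k$ and $\ell^1$-norm at most $2^k$ in these $k$ linear forms.
\end{example}

\section{From holography to polynomials}

We approximate the expected value of the test greedily. Whenever the current approximation is wrong by more than $\eps$ at a string $y$, we correct it by $\pm\eps A_y$.

\begin{proposition}\label{prop:a}
For $\eps\in(0,1)$, every $(k,\eps)$-holographic function $f$ has the $(\lceil4^k\eps^{-2}\rceil,3\eps)$-polynomial property.
\end{proposition}

\begin{proof}
Let $S$ and $f_s$ be the sample and the test functions for $f$. For real functions on $[n]^k\times\cube^k$ write
\[
        \ip{h}{h'}=\E\sum_{a\in\cube^k}h(S,a)h'(S,a),
        \qquad \norm h^2=\ip hh\geq0.
\]
Put $g(s,a)=f_s(a)$ and $\phi_x(s,a)=\1_{a=x_s}$. Then
\[
        \norm g^2\leq2^k,\qquad \norm{\phi_x}^2=1,\qquad
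        \ip{\phi_y}{\phi_x}=A_y(x),\qquad \ip g{\phi_x}=\E f_S(x_S).
\]
The error of the test never exceeds $1$, and it exceeds $\eps$ with probability at most $\eps$. Hence
\begin{equation}\label{eq:mean}
        \abs{f(x)-\ip g{\phi_x}}\leq2\eps\qquad\text{for all }x\in\cube^n.
\end{equation}

Start with $r=g$. As long as there are $y\in\cube^n$ and $\theta\in\{-1,1\}$ with $\theta\ip r{\phi_y}>\eps$, replace $r$ by $r-\eps\theta\phi_y$. Since
\[
        \norm{r-\eps\theta\phi_y}^2=\norm r^2-2\eps\theta\ip r{\phi_y}+\eps^2<\norm r^2-\eps^2,
\]
this stops after $T\leq2^k\eps^{-2}$ steps. At that point $r=g-\eps\sum_{t=1}^T\theta_t\phi_{y_t}$ satisfies $\abs{\ip r{\phi_x}}\leq\eps$ for every $x$. By \eqref{eq:mean},
\[
        \Bigl|f(x)-\eps\sum_{t=1}^T\theta_tA_{y_t}(x)\Bigr|\leq3\eps
        \qquad\text{for all }x\in\cube^n.
\]
By Example~\ref{ex:agree}, the approximating function is a polynomial of degree at most $k$ and $\ell^1$-norm at most $\eps2^kT$ in $kT$ linear forms of $\ell^1$-norm $1$. All these numbers are at most $4^k\eps^{-2}$. (If $T=0$, take the zero polynomial in the single form $x_1$.)
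\end{proof}

\section{From polynomials to neural networks}

A monomial in positive variables is the exponential of a linear form in their logarithms. We therefore shift the variables away from zero.

\begin{proposition}\label{prop:b}
Every function $f$ with the $(K,\eps)$-polynomial property has the $(K_2,\eps)$-bounded neural-network property, where $K_2=K(7K)^K$.
\end{proposition}

\begin{proof}
Take $p$ and $L_1,\ldots,L_m$ from Definition~\ref{def:poly}. The affine forms $u_i=(L_i+3K)/(4K)$ have $\ell^1$-norm at most $1$ and map $\cube^n$ into $[\frac12,1]$. Substituting $L_i=4Ku_i-3K$ into $p$ and expanding gives
\[
        p(L_1,\ldots,L_m)=\sum_\alpha c_\alpha u^\alpha,
        \qquad \sum_\alpha\abs{c_\alpha}\leq K(7K)^K,
\]
where $u^\alpha=u_1^{\alpha_1}\cdots u_m^{\alpha_m}$ runs over the monomials of degree at most $K$. Build three layers of neurons.
\begin{enumerate}
\item For each $i$, compute $z_i=-\log_2u_i$. The activation is $-\log_2t$ on $[\frac12,1]$, extended by $1$ to the left and by $0$ to the right.
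\item For each $\alpha$, apply the activation $2^{-\abs t}$ to $\sum_i\alpha_iz_i$. The result is $u^\alpha$.
\item At the output, apply $\chi(t)=\min(1,\max(0,t))$ to $\sum_\alpha c_\alpha u^\alpha$.
\end{enumerate}
All activations are $3$-Lipschitz with values in $[0,1]$, all affine forms have $\ell^1$-norm at most $K_2$, and there are at most $K+(K+1)^K+1\leq3(2K)^K\leq K_2$ neurons. The output is $\chi(p(L_1(x),\ldots,L_m(x)))$. It is within $\eps$ of $f(x)$, because $\chi$ is $1$-Lipschitz and fixes $f(x)$.
\end{proof}

\section{From neural networks to holography}

A network reads its input only through one linear form per neuron. Any real vector on which these forms are nearly correct can therefore stand in for the input.

\begin{proposition}\label{prop:c}
Let $\eps\in(0,1)$ and $k=\lceil K^5(2K^2)^{2K}\eps^{-3}\rceil$. Every function $f$ with the $(K,\eps)$-bounded neural-network property is $(k,2\eps)$-holographic, with $\mu_1=\cdots=\mu_k$.
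\end{proposition}

\begin{proof}
Number the neurons of the approximating network $1,\ldots,M$, where $M\leq K$, so that each comes after its predecessors. Their values have the form
\[
        z_v(x)=\sigma_v\Bigl(c_v+\ell_v(x)+\sum_{u<v}b_{vu}z_u(x)\Bigr),
        \qquad \ell_v(x)=\sum_{i=1}^nw_{vi}x_i.
\]
These formulas define the output $F(x)\in[0,1]$ for every $x\in\R^n$. Put $\delta=\eps(2K^2)^{-K}$. If $\abs{\ell_v(x)-\ell_v(x')}\leq\delta$ for all $v$, then induction on $v$ gives
\[
        \abs{z_v(x)-z_v(x')}\leq K\bigl(\delta+K(2K^2)^{v-1}\delta\bigr)\leq(2K^2)^v\delta.
\]
Consequently, for all $x,x'\in\R^n$,
\begin{equation}\label{eq:stable}
        \max_v\abs{\ell_v(x)-\ell_v(x')}\leq\delta
        \quad\Longrightarrow\quad \abs{F(x)-F(x')}\leq\eps.
\end{equation}

Since $\sum_{v,i}\abs{w_{vi}}\leq K^2$, there is a probability measure $\mu$ on $[n]$ with $\abs{w_{vi}}\leq K^2\mu(i)$ for all $v$ and $i$. Draw $S_1,\ldots,S_k$ independently from $\mu$, and use the test functions
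\[
        f_s(a)=F\Bigl(\frac1k\sum_{j=1}^k\frac{a_j}{\mu(s_j)}\,e_{s_j}\Bigr).
\]
Here $e_1,\ldots,e_n$ is the standard basis of $\R^n$, and terms with $\mu(s_j)=0$ are omitted.

Fix $x\in\cube^n$, and let $\widehat x$ be the argument of $F$ above for $s=S$ and $a=x_S$. Then
\[
        \ell_v(\widehat x)=\frac1k\sum_{j=1}^k\frac{w_{vS_j}\,x_{S_j}}{\mu(S_j)}
\]
is an average of $k$ independent variables, each with mean $\ell_v(x)$ and absolute value at most $K^2$. Its variance is thus at most $K^4/k$. By Chebyshev's inequality and a union bound over the neurons,
\[
        \Pp\Bigl(\max_v\abs{\ell_v(x)-\ell_v(\widehat x)}>\delta\Bigr)\leq\frac{K^5}{k\delta^2}\leq\eps.
\]
Outside this event, \eqref{eq:stable} shows that $f_S(x_S)=F(\widehat x)$ is within $\eps$ of $F(x)$, and hence within $2\eps$ of $f(x)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Identical and non-identical sampling}

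Since Proposition~\ref{prop:c} uses only one measure, the proof also shows that requiring equal sampling measures gives a qualitatively equivalent property. This is proved in \cite[Proposition~7.2]{Szegedy} by a separate argument, which gives a much smaller sample size.

\begin{corollary}
For $\eps\in(0,\frac13)$, every $(k,\eps)$-holographic function is $(k',6\eps)$-holographic with equal sampling measures, where $k'$ depends only on $k$ and $\eps$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:a}, and then Propositions~\ref{prop:b} and~\ref{prop:c} with $3\eps$ in place of $\eps$.
\end{proof}

\end{document}
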